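# Near-Exact Fair Correlation Clustering Separates Treedepth, Pathwidth and Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how close a fixed-parameter algorithm can get to an optimal fair correlation clustering. Parameterizing by the fairlet size and the width of the graph, we compute exactly fair clusterings with constant additive error for pathwidth and with additive error $O(\log n)$ for treewidth. The difference is inherent: error $\varepsilon\log n/\log\log n$ is W[1]-hard to achieve already on subcubic forests. We extend these results to a classification of all proper graph classes closed under topological minors. Unless FPT = W[1], these fall into five distinct regimes, in which our error bounds are $0$, $1$, $\log n$, $n/\log n$ and $n$.

## 1 Introduction

In Correlation Clustering [6], the edges of a graph record which objects are similar. The *cost* of a partition of the vertices into clusters counts the edges between clusters and the non-edges within them. When vertex colors represent protected groups, a cheap partition may represent these groups very unevenly. Following Chierichetti, Kumar, Lattanzi and Vassilvitskii [13], a clustering is *fair* if every cluster has the color proportions of the whole graph. The smallest multiset of colors with these proportions is the *fairlet*, and $\tilde c$ denotes its size.

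> **Fair Correlation Clustering (FCC)**
> **Input:** An $n$-vertex graph $G$ whose vertices are colored with $\kappa$ colors.
> **Task:** Find a fair clustering of minimum cost, denoted $\mathrm{OPT}$.

On general graphs, FCC has mostly been approached through multiplicative approximation [2, 3, 12]. Casel, Friedrich, Schirneck and Wietheger [11] showed that on forests it is NP-hard, but has a PTAS and is in XP w.r.t. $\tilde c$. Blaha, Ganian, Gillig, Højlev and Wietheger [9] then examined structural parameters. Among other results, they placed FCC in FPT w.r.t. treedepth plus $\tilde c$ and in XP w.r.t. treewidth plus $\tilde c$. They asked whether the latter can be improved to FPT.

We address the quantitative question behind theirs: how close to the optimum does each kind of graph structure let us get in fixed-parameter time? An algorithm has *error* $\eta$ if it returns a fair clustering of cost at most $\mathrm{OPT}+\eta$. Fairness is never relaxed.

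**Contributions.** The XP algorithm of [9] maintains many counters with values up to $n$. General approximation frameworks for treewidth [16, 22] keep such counters up to a factor $1+\varepsilon$, which in fixed-parameter time leaves an uncertainty polynomial in $n$. Our first result is exponentially more precise.

**Theorem 1.** *FCC has an algorithm with error $2^{O(\mathrm{tw}+\tilde c)}\log n$ that is FPT w.r.t. the treewidth $\mathrm{tw}$ plus $\tilde c$.*

For path-like graphs, a topological argument removes the dependence on $n$.

**Theorem 2.** *FCC has an algorithm with error $2^{O(\mathrm{pw}+\tilde c)}$ that is FPT w.r.t. the pathwidth $\mathrm{pw}$ plus $\tilde c$.*

For a fixed number of colors, both exponential factors become polynomial. Our main technical contribution shows that the logarithm in Theorem 1 is necessary, up to a factor $\log\log n$.

**Theorem 3.** *There is an $\varepsilon>0$ such that, given a subcubic forest and a budget $B$, it is W[1]-hard w.r.t. $\tilde c$ to distinguish $\mathrm{OPT}\le B$ from $\mathrm{OPT}>B+\varepsilon\log n/\log\log n$.*

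Thus, unless FPT = W[1], the answer to the question of [9] is negative, even if we allow an error that is any computable function of the parameters. Theorems 2 and 3 also separate pathwidth from treewidth. Such separations are rare; one for exact algorithms was found by Belmonte et al. [8].

Finally, we show that treedepth, pathwidth and treewidth are exactly where the behavior changes. Say that a graph class *admits error* $\eta(n)$ if, for some computable $f$ and $g$, FCC on this class has an algorithm with running time $f(\tilde c)\,n^{O(1)}$ and error $g(\tilde c)\,\eta(n)$.

**Theorem 4.** *Let $\mathcal G$ be closed under topological minors and not contain all graphs, and consider the first row below that applies to $\mathcal G$. Then $\mathcal G$ admits the error in the middle column. Unless FPT = W[1], it does not admit the error in the right column, for any $\varepsilon>0$.*

| Property of $\mathcal G$ | Admitted | Not admitted |
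|---|---|---|
| bounded treedepth | $0$ (by [9]) | – |
| bounded pathwidth | $1$ | $0$ |
| bounded treewidth | $\log n$ | $(\log n)^{1-\varepsilon}$ |
| excludes some minor | $n/\log n$ | $n^{1-\varepsilon}$ |
| none of the above | $n$ | $o(n)$ |

All lower bounds rest on FPT ≠ W[1] alone. We avoid the Exponential Time Hypothesis, since refutations of it have recently been claimed (see the discussion in [21]).

## 2 Preliminaries

Logarithms are binary, $[m]=\{1,\dots,m\}$, and $\|\cdot\|$ is the $\ell_1$-norm. We assume $n\ge2$. For $S\subseteq V(G)$, let $e(S)$ be the number of edges of $G[S]$. The *color vector* of $S$ counts its vertices of each color. We write the fairlet as $F=(c_1,\dots,c_\kappa)$, so a set is fair if and only if its color vector is a multiple of $F$.

**Parameterized Complexity.** We use the terminology of [14]. Multicolored Clique asks whether a graph with vertex classes $V_1,\dots,V_k$ has a clique with one vertex in each class. It is W[1]-hard w.r.t. $k$.

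**Parameters of Interest.** Tree and path decompositions of minimum width can be computed in FPT time [10]. For an integer $\rho\ge1$, a graph is *$\rho$-sparse* if $e(S)\le\rho|S|$ for all $S$. Graphs of treewidth at most $\rho$ are $\rho$-sparse, and graphs excluding a fixed topological minor are $O(1)$-sparse [24]. A graph is *subcubic* if its maximum degree is at most 3. A *linear forest* is a disjoint union of paths.

## 3 A Note on Fractional Clusterings of Sparse Graphs

All our algorithms round one linear program. Define the *gain* of a fair cluster by
$$\mathrm{gain}(C)=2e(C)-\tfrac12|C|(|C|-\tilde c).$$
Counting pairs shows that every fair clustering $\mathcal P$ satisfies
$$\mathrm{cost}(\mathcal P)=|E(G)|+\tfrac12n(\tilde c-1)-\sum_{C\in\mathcal P}\mathrm{gain}(C).\tag{1}$$
We may therefore measure error in terms of total gain. Let $G$ be $\rho$-sparse and put
$$\mu=\lceil4\rho/\tilde c\rceil,\qquad \gamma=\mu\tilde c,\qquad D=\prod_{i\in[\kappa]}(\mu c_i+1).$$
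Then $4\rho\le\gamma<\tilde c+4\rho$ and $\gamma<D\le\min\{2^\gamma,(\gamma+1)^\kappa\}$. The following is a variant of [9, Lemma 1].

**Observation 1.** *Some optimal fair clustering has only clusters of size at most $\gamma$.*

Indeed, a larger fair cluster has $|C|-\tilde c\ge4\rho$, so its gain is at most zero. It can be replaced by fair clusters of size $\tilde c$, whose gains are nonnegative.

As in [9, 11], we first split the graph into connected parts and then assemble these into clusters.

- A *type* is a nonzero integer vector $t$ with $0\le t\le\mu F$. There are $D-1$ types.
- A *piece* is a connected vertex set whose color vector is a type. A *splitting* is a partition of $V(G)$ into pieces.
- For a splitting $\mathcal S$, the vector $x(\mathcal S)$ counts the pieces of each type, and $e(\mathcal S)$ counts the edges inside pieces. Its *profile* is $z(\mathcal S)=(x(\mathcal S),e(\mathcal S))\in\mathbb Z^D$.
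- A *pattern* is a multiset of types, written as a vector $K\in\mathbb Z_{\ge0}^{D-1}$, whose members sum to $mF$ for some $m\in[\mu]$. Its *size* is $m\tilde c$, and its *penalty* is $p(K)=\frac12m(m-1)\tilde c^{\,2}$.

Distribute the contribution of each piece to $z(\mathcal S)$ equally among its vertices, and call the resulting vectors their *shares*. Each share has norm at most $1+\rho\le2\rho$.

Consider the following program, with variables $\lambda_{\mathcal S}\ge0$ and $y_K\ge0$:
$$\max\ \sum_{\mathcal S}2e(\mathcal S)\lambda_{\mathcal S}-\sum_Kp(K)y_K\quad\text{s.t.}\quad\sum_{\mathcal S}\lambda_{\mathcal S}=1,\quad\sum_{\mathcal S}\lambda_{\mathcal S}\,x(\mathcal S)=\sum_Ky_KK.\tag{LP}$$
Its value is at least the optimal gain, as one sees by splitting the clusters from Observation 1 into their connected components. We solve it through its dual, in the manner of Karmarkar and Karp [19].

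**Lemma 1.** *Suppose we are given a tree decomposition of width $w$ such that splittings induce at most $\Pi$ different partitions on each bag. Then an optimal solution of (LP) with at most $D$ nonzero variables can be computed in time $f(\gamma)\,(\Pi D^{w+1}n)^{O(1)}$, for a computable $f$.*

*Proof.* The program is feasible and bounded, and it has $D$ equations. Its dual minimizes $u$ subject to $\pi\cdot K\ge-p(K)$ for all patterns and $u\ge2e(\mathcal S)+\pi\cdot x(\mathcal S)$ for all splittings. Given a separation oracle for the dual, the ellipsoid method finds a basic optimal primal solution, supported on the columns returned by the oracle, in oracle-polynomial time [17, Section 6.5].

The number of patterns is bounded in terms of $\gamma$. It thus suffices to maximize $2e(\mathcal S)+\pi\cdot x(\mathcal S)$. Equivalently, we seek a spanning subgraph whose components are pieces, where each selected edge earns 2 and each component of type $t$ earns $\pi_t$.

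We use dynamic programming on a nice tree decomposition with introduce-edge nodes [14]. A record consists of the partition of the bag by the components of a partial solution, together with the color vector of each of these components. We generate only records that occur, and keep a best partial solution for each.

- An introduced vertex starts a new component.
- An introduced edge is either skipped or selected. If selected, it earns 2 and unites the components of its ends.
- When the last bag vertex of a component of type $t$ is forgotten, the component earns $\pi_t$.
- At a join node, we unite intersecting components and add their color vectors, counting bag vertices once.

Records with a vector that is not a type are dropped. Every partial solution extends to a splitting by singletons, so each node has at most $\Pi D^{w+1}$ records. ∎

Fix such a solution $(\lambda,y)$ and let $z^*=\sum_{\mathcal S}\lambda_{\mathcal S}z(\mathcal S)$. It remains to approximate $z^*$ by a single splitting.

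**Lemma 2.** *Given a splitting $\mathcal S$ with $\|z(\mathcal S)-z^*\|\le\delta$, one can compute in polynomial time a fair clustering with error at most $2\delta+2\rho\gamma(D+\delta)$.*

*Proof.* List $\lfloor y_K\rfloor$ copies of each pattern $K$. The list demands at most $\delta$ pieces that $\mathcal S$ does not supply. Hence, after deleting at most $\delta$ listed patterns, we can fill all remaining ones with distinct pieces of $\mathcal S$. Each filled pattern is a fair cluster.

The $y$-weighted sum of the pattern sizes is $n$, and at most $D$ values were rounded. So the set $Q$ of unused vertices has size at most $\gamma(D+\delta)$. It is fair because its complement is, and we divide it into fair clusters of size $\tilde c$.

Since $Q$ is a union of pieces and penalties are nonnegative, the total gain is at least
$$2e(\mathcal S)-2\rho|Q|-\sum_Kp(K)y_K.$$
This is at least the value of (LP) minus $2\delta+2\rho\gamma(D+\delta)$. ∎

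## 4 Logarithmic Error via Treewidth

We alternate between cutting along separators and passing to basic solutions. This adapts the halving procedure of Alon and Graur [4] from necklaces to distributions over splittings. The second step is the usual proof of the Shapley–Folkman lemma.

**Lemma 3.** *Given $\lambda$ and a tree decomposition of width $w$, one can compute in time polynomial in $n$ and $D$ a splitting $\mathcal S$ with $\|z(\mathcal S)-z^*\|\le4\rho\gamma(w+1)D\log n$.*

*Proof.* We maintain a partition of $V(G)$ into *regions*. Each region $R$ carries a probability distribution on at most $D$ splittings of $G[R]$, and it is *open* if more than one has positive probability. Let $z$ be the sum of the expected profiles of all regions. Initially, $V(G)$ is the only region and carries $\lambda$, so $z=z^*$. Each round has two steps.

*Cutting.* For every open region $R$, use the decomposition to find a set $Z\subseteq R$ of at most $w+1$ vertices such that all components of $G[R]-Z$ have size at most $|R|/2$. In each splitting of $R$, dissolve the pieces meeting $Z$ into singletons. This changes the shares of at most $\gamma(w+1)$ vertices per splitting. The expected profile of $R$ thus moves by at most $4\rho\gamma(w+1)$.

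Pieces are connected, so each of them is now a vertex of $Z$ or lies in one component of $G[R]-Z$. Make these vertices and components the new regions, and give them the marginal distributions. By linearity of expectation, this does not change $z$ further.

*Reweighting.* Regard all probabilities as nonnegative variables. They satisfy one normalization equation per region and $D$ equations fixing $z$. Replace them by a basic feasible solution of this system. Every region needs a positive variable, so at most $D$ regions remain open.

Each round moves $z$ by at most $4\rho\gamma(w+1)D$ and at least halves the maximum size of an open region. Single vertices are never open. After at most $\log n$ rounds, each region therefore has one splitting, and we return their union.

All coefficient matrices are integral with polynomially bounded entries. A round multiplies the common denominator of the probabilities by one subdeterminant, so bit lengths stay polynomial. ∎

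*Proof of Theorem 1.* Take $\rho=w=\max(\mathrm{tw},1)$ and $\Pi=(w+1)^{w+1}$, and apply Lemmas 1, 3 and 2. Since $w,\gamma<D$, the error is $D^{O(1)}\log n$. ∎

## 5 Constant Error via Pathwidth

Along a path decomposition, we can switch between two splittings at a number of places that is independent of $n$. We use the following theorem of Stromquist and Woodall [29]: for any $m$ non-atomic probability measures on an interval and any $\alpha\in[0,1]$, some union of at most $m$ intervals has measure $\alpha$ under all of them. Finding these intervals by exhaustive search would take XP time, so we search on a bounded number of coarse scales.

A *break* of a vector $\xi\in[0,1]^n$ is an index $i$ with $\xi_i\ne\xi_{i+1}$.

**Lemma 4.** *Given $u_1,\dots,u_n\in\mathbb Q^D$ and a rational $\alpha\in[0,1]$, one can compute in FPT time w.r.t. $D$ a vector $\xi\in[0,1]^n$ with $\sum_i\xi_iu_i=\alpha\sum_iu_i$ that has at most $D$ fractional entries and $O(D^3)$ breaks.*

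*Proof.* Let $b=\lceil n^{1/(2D+2)}\rceil$. We maintain a partition of $[n]$ into intervals, called *blocks*, on which $\xi$ is constant. At the start of each round, at most $D$ blocks have a fractional value. Initially there is one block, with value $\alpha$.

In a round, we treat each fractional block $I$ as follows. Let $\alpha_I$ be its value. Divide $I$ into at most $b$ blocks of length at most $\lceil|I|/b\rceil$. Represent these by consecutive unit cells on the real line, and give the cell of block $J$ the constant vector density $\sum_{i\in J}u_i$.

Add a large constant to each of the $D$ coordinate densities to make it positive. After normalization, apply the Stromquist–Woodall theorem to these densities and the uniform one. We obtain a union of at most $D+1$ intervals that captures an $\alpha_I$-fraction of each of them, and hence of each original density.

To find such a union, try all assignments of its $2D+2$ ordered endpoints to cells. There are at most $b^{2D+2}\le4^{D+1}n$ assignments, and each leaves a linear feasibility problem. Give each new block the covered fraction of its cell as its value. This preserves $\sum_i\xi_iu_i$ and creates $O(D)$ breaks and at most $2D+2$ fractional blocks.

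There are now $O(D^2)$ fractional blocks in total. Treat their values as variables in $[0,1]$, and move to a vertex of the polytope given by the $D$ equations fixing $\sum_i\xi_iu_i$. At most $D$ blocks stay fractional. Altogether, the round has created $O(D^2)$ breaks.

After $2D+2$ rounds, every fractional block has length one. ∎

*Proof of Theorem 2.* Let $\rho=w=\max(\mathrm{pw},1)$ and solve (LP) by Lemma 1. Order the vertices $v_1,\dots,v_n$ by first appearance in an optimal path decomposition. The first bag $Z_i$ containing $v_{i+1}$ meets every edge between $\{v_1,\dots,v_i\}$ and the remaining vertices.

We first show how to *mix* two splittings $\mathcal S,\mathcal S'$ with weights $\alpha$ and $1-\alpha$. Let $a_i$ and $a_i'$ be the shares of $v_i$ in them. Applying Lemma 4 to $u_i=a_i-a_i'$ gives
$$\sum_i\big(\xi_ia_i+(1-\xi_i)a_i'\big)=\alpha z(\mathcal S)+(1-\alpha)z(\mathcal S').\tag{2}$$
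Keep the pieces of $\mathcal S$ on which $\xi$ is identically 1 and the pieces of $\mathcal S'$ on which it is identically 0. These are disjoint. Complete them to a splitting by turning all other vertices into singletons.

The share of a vertex in a kept piece equals its term in (2). Any other vertex has a fractional entry, or lies in a piece of $\mathcal S$ or $\mathcal S'$ on which $\xi$ is not constant. By connectivity, such a piece meets $Z_i$ for some break $i$. Each break accounts for at most $2(w+1)$ pieces, so there are $O(w\gamma D^3)$ exceptional vertices. The new profile is therefore within distance $O(\rho w\gamma D^3)$ of (2).

Let $\mathcal S_1,\dots,\mathcal S_m$ be the support of $\lambda$, with weights $\lambda_1,\dots,\lambda_m$ and $m\le D$. Start with $\mathcal S_1$. For $j=2,\dots,m$, mix the current splitting with $\mathcal S_j$, giving the latter weight $\lambda_j/(\lambda_1+\dots+\lambda_j)$. The deviations at most add up, so the final profile is within $D^{O(1)}$ of $z^*$. Lemma 2 yields error $D^{O(1)}$. ∎

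## 6 Sublinear Error via Excluded Minors

Here we combine Section 4 with the separator approach of Lipton and Tarjan [23].

**Lemma 5.** *For every fixed $h\ge4$, the class of $K_h$-minor-free graphs admits error $n/\log n$.*

*Proof.* Hidden constants may depend on $h$; in particular $\rho=O(1)$. Balanced separators of size $O(\sqrt n)$ can be found in polynomial time [5]. Given $k$, apply them recursively until all components have at most $k^2$ vertices. This removes a set $Z$ of $O(n/k)$ vertices [23], and continuing the recursion gives a tree decomposition of $G-Z$ of width $w=O(k)$.

Let $G'$ arise from $G$ by deleting the edges incident to $Z$. By Observation 1, the optimal gain drops by at most $2\gamma|Z|$. Every fair clustering has at least as much gain in $G$ as in $G'$. Applying Lemmas 1–3 to $G'$ thus gives error $D^{O(1)}(n/k+k\log n)$ in $G$.

To bound $\Pi$, we use the weak coloring number bound of [18]. It gives a linear order of the vertices and a number $\omega=O(\gamma^{h-1})$ with the following property: for each $v$, at most $\omega$ vertices $u$ are the minimum of a $v$–$u$ path of length at most $\gamma$. The minimum of any piece containing $v$ is such a vertex. The partition that a splitting induces on a bag is determined by these minima, so $\Pi\le\omega^{w+1}$.

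Now choose $k=\lceil\log n/\log(\omega D)\rceil$. The running time becomes $f(\tilde c)\,n^{O(1)}$, and the error is as claimed. ∎

## 7 Hardness via Orientations

### 7.1 From Orientations to Fair Clusterings

Let $H$ be a graph of maximum degree at most $\Delta$, where $\Delta\ge3$. We call its vertices *nodes*. Each edge has one of $\ell$ *labels*, and each node has one of $2^\theta$ *tags*. Under an orientation of $H$, the *signature* of a node consists of its tag and the multiset of labels on its incoming edges.

A *census* is a multiset $\Sigma$ of $|V(H)|$ signatures, each with at most $\Delta$ labels, in which every tag and every label occurs in total as often as in $H$. The *defect* $\mathrm{def}(H,\Sigma)$ is the least number of nodes that must be *discarded*, over all orientations, so that the signatures of the other nodes form a sub-multiset of $\Sigma$.

**Lemma 6.** *From $(H,\Sigma)$ one can construct in polynomial time a colored subcubic graph $G$ and a budget $B$, with $\tilde c=\theta+(\ell+2)\Delta+1$ and $n=\tilde c\,|V(H)|$, such that*
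$$\mathrm{OPT}\ge B+\mathrm{def}(H,\Sigma),\qquad\text{and}\qquad \mathrm{OPT}=B\ \text{ if }\ \mathrm{def}(H,\Sigma)=0.$$
*If $H$ is planar, a forest, or a linear forest, then so is $G$.*

*Proof.* The fairlet $F$ contains $2\Delta$ *socket colors*, $\theta$ *tag colors* and one *slot color*, each once. It also contains each label, used as a color, $\Delta$ times. Identify the tags with the sets of tag colors, and greedily compute a proper edge coloring $\psi$ of $H$ by socket colors. The graph $G$ has three kinds of parts.

- Each node has a *core*. This is a path with one vertex of each socket color and one of each color in the node's tag.
- Each edge $uv$ has a *link*. This is a vertex colored by the label of $uv$ and adjacent to the vertices of color $\psi(uv)$ in the cores of $u$ and $v$.
- Each $\sigma\in\Sigma$ has a *slot*. This is a path with the colors that remain of $F$ after removing the socket colors, the tag of $\sigma$ and the labels of $\sigma$.

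The total color vector is $|V(H)|\cdot F$, so the fairlet is indeed $F$. Since $\psi$ is proper, $G$ is subcubic. If $H$ is a forest, so is $G$. For planar $H$, we order the used sockets of each core according to an embedding. For a linear forest, we put them at the ends of the core.

As $G$ is 2-sparse and $\tilde c\ge8$, Observation 1 lets us consider only clusterings into $|V(H)|$ clusters of size $\tilde c$. Such a clustering cuts an edge at every link, because the two neighbors of a link have the same socket color. If it cuts $|E(H)|+s$ edges in total, then by (1) it costs $B+2s$, where
$$B=\tfrac12n(\tilde c-1)-|E(G)|+2|E(H)|.$$

Given an orientation, let the *body* of a node be its core together with its incoming links. A body and a slot together have color vector $F$ exactly when their signatures agree. Hence defect zero gives a clustering with $s=0$.

Conversely, take a clustering of cost $B+2s$. Delete one cut edge at every link, and orient each edge of $H$ towards the core to which its link remains attached. The components are now the bodies and the slots. The other $s$ cut edges break some of them into at most $2s$ fragments in total, each contained in one cluster.

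So all but at most $2s$ clusters are unions of whole components. By counting socket and slot colors, each such cluster consists of one body and one slot, whose signatures then agree. Thus $\mathrm{def}(H,\Sigma)\le2s$. ∎

### 7.2 From Equations to Forests

A tag provides only one counter, and we can afford few tags. We therefore store many equations in the digits of one counter. The counters are implemented by complete binary trees, so that a local fault changes a counter by a few powers of two. Such a change affects few digits.

**Lemma 7.** *Let $\beta$ be a power of two, and let $\delta_0,\dots,\delta_{L-1}$ be integers of absolute value less than $\beta/2$. If $\sum_j\delta_j\beta^j$ is a sum of $m<\beta/2$ integers of the form $\pm2^t$, then at most $2m$ of the $\delta_j$ are nonzero.*

*Proof.* Put $\delta_j=0$ for $j\ge L$. Group the $m$ terms as $\sum_{j\ge0}z_j\beta^j$, where at most $m$ of the integers $z_j$ are nonzero and $|z_j|\le m\beta/2$. The carries $a_j=\beta^{-j}\sum_{i<j}(z_i-\delta_i)\beta^i$ are integers with
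$$a_0=0,\qquad \beta a_{j+1}=a_j+z_j-\delta_j.$$
If $|a_j|\le m$, then $|a_{j+1}|<m/2+1$. By induction, $|a_j|\le m$ for all $j$.

If $z_j=0$, then $|\beta a_{j+1}|<\beta$, which forces $a_{j+1}=0$ and $\delta_j=a_j$. Hence $\delta_j\ne0$ requires $z_j\ne0$, or $j\ge1$ and $z_{j-1}\ne0$. ∎

Consider a system in 0/1 unknowns $u$ that consists of a *counting equation* $\sum_uu=W$, with $W\ge1$, and the equations
$$\sum_uA_{r,j}(u)\,u=b_{r,j}\qquad(r\in[d],\ 0\le j<L).$$
We call $r$ the *row* and $j$ the *position*. Assume that all $A_{r,j}(u)$ and $b_{r,j}$ lie in $\{0,\dots,U\}$, where $U\ge1$. Assume also that in no equation, the counting equation included, does the right-hand side exceed the sum of the coefficients. Let $\beta$ be the least power of 4 greater than $18UW$.

**Lemma 8.** *In time polynomial in the size of the system and $\beta^L$, one can construct a subcubic forest $H$ with one label and $d+2$ tags, and a census $\Sigma$, with the following properties.*

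1. *If the system has a solution, then $\mathrm{def}(H,\Sigma)=0$.*
2. *If $\mathrm{def}(H,\Sigma)=s\le W$, then there are disjoint sets $X,Y$ of unknowns with $|X|\le s$ such that all but at most $4s$ pairs $(r,j)$ satisfy*
$$\sum_{u\in Y}A_{r,j}(u)\ \le\ b_{r,j}\ \le\sum_{u\in X\cup Y}A_{r,j}(u).\tag{3}$$

*Proof.* Regard the counting equation as the only equation of row 0, placed at position 0.

*Construction.* Each unknown $u$ gets a tree $H_u$. Start with $K_{1,3}$ and repeatedly make a leaf the root of a complete binary tree of height two. Each step increases the number of leaves by three. Stop when there are $3\sum_{r,j}A_{r,j}(u)$ leaves, and call these *ports*.

Assign $3A_{r,j}(u)$ ports to the equation $(r,j)$. Make each of them the root of a complete binary tree with $\beta^j$ leaves, called its *crown*. The leaves of this crown get the tag $r$. All non-leaf nodes have degree 3 and get the tag *inner*.

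Crowns have even height, so all leaves of $H_u$ lie in the same class of its bipartition. Under an orientation, an edge has *value* 1 if it points into this class, and value 0 otherwise. A leaf is a sink exactly when its edge has value 1. An inner node has in-degree 0 or 3 exactly when its three edges have the same value. Otherwise we call it *mixed*.

Let $T_r=3\sum_jb_{r,j}\beta^j$. The census asks for $T_r$ nodes with tag $r$ and in-degree 1, and for $(|E(H)|-\sum_rT_r)/3$ inner nodes of in-degree 3. All remaining signatures have in-degree 0. These numbers are feasible: $T_r$ is at most the number of leaves with tag $r$, and $|E(H)|/3$ is the number of nodes in the classes without leaves.

*Property 1.* Given a solution, give all edges of $H_u$ the value $u$. Then no node is mixed, and exactly $T_r$ leaves with tag $r$ are sinks. The number of inner sinks is correct because the in-degrees sum to $|E(H)|$.

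*Property 2.* Fix an orientation with $s$ discarded nodes. Every mixed node is discarded. Let $S_r$ be the number of sinks with tag $r$. Then $|S_r-T_r|$ is at most the number of discarded leaves with that tag.

Let $X$ contain the unknowns whose tree has a mixed node, and let $Y$ contain those whose edges all have value 1. For every other unknown, all edges have value 0. Let $P_{r,j}$ count the ports of $(r,j)$ whose *port edge*, the incident edge outside the crown, has value 1. Then
$$3\sum_{u\in Y}A_{r,j}(u)\le P_{r,j}\le3\sum_{u\in X\cup Y}A_{r,j}(u).$$
Thus (3) holds whenever $\delta_{r,j}=P_{r,j}-3b_{r,j}$ is zero. Row 0 gives $3|Y|\le3W+s$, so $|X\cup Y|\le3W$. It follows that $|\delta_{r,j}|\le9UW<\beta/2$.

For an edge $e$ of a crown, let $e^\uparrow$ be the edge directly above it, and let $n_e$ be the number of leaves below it. Each $n_e$ is a power of two. By telescoping along the paths to the leaves, the number of sink leaves in a crown with port edge $e_0$ and $\beta^j$ leaves is
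$$\beta^j\,\mathrm{value}(e_0)+\sum_e\big(\mathrm{value}(e)-\mathrm{value}(e^\uparrow)\big)\,n_e.$$
Only the two edges directly below a mixed node can contribute to the sum. Consequently,
$$\sum_j\delta_{r,j}\beta^j=\Big(\sum_jP_{r,j}\beta^j-S_r\Big)+(S_r-T_r)$$
is a sum of $m_r$ signed powers of two, with at most two for each mixed node in a crown of row $r$ and one for each discarded leaf with tag $r$. Since $\sum_rm_r\le2s<\beta/2$, Lemma 7 shows that at most $4s$ of the $\delta_{r,j}$ are nonzero. ∎

### 7.3 A Fault-Tolerant Encoding of Cliques

We now need a system that stays unsolvable when about $\log n/\log\log n$ unknowns and equations are corrupted. Each edge selection must then be repeated many times. Giving every repetition its own equations would require either too many tags or too large a forest.

Instead, all repetitions share the same equations, which test their agreement by checking that a variance vanishes. A corrupted repetition has only a small effect on each test, and an error-correcting code absorbs the few tests that fail entirely. Forcing equality through squares goes back to Behrend [7] and is used in sum encodings of cliques [1]. Codes are an established way to create parameterized gaps [20].

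*Proof of Theorem 3.* Take a Multicolored Clique instance with $N$ vertices and $k\ge2$ classes, any two of which are joined by an edge. By adding isolated vertices, we may assume that $k\le\log N$ and that $N$ is sufficiently large. Choose a prime $q$ with $\log N\le q\le2\lceil\log N\rceil$, and put
$$L=2\lceil\log N/\log q\rceil\le q,\qquad h=q^4.$$
Assign distinct polynomials of degree less than $L/2$ over $\mathbb F_q$ to the vertices, and evaluate them at $L$ fixed points. Identifying $\mathbb F_q$ with $[q]$, each vertex $v$ receives a Reed–Solomon codeword $(C_0(v),\dots,C_{L-1}(v))\in[q]^L$. Distinct codewords agree in fewer than $L/2$ positions.

*Construction.* For each class $i$, position $j$ and symbol $a\in[q]$, create an unknown $m_{i,j,a}$, called a *selector*. For each edge between different classes, create $h$ unknowns, called its *voters*. Let $R_{ii'}=R_{i'i}$ be the set of voters of edges between $V_i$ and $V_{i'}$. For $u\in R_{ii'}$, let $u[i]$ be the end of its edge in $V_i$.

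For all positions $j$, ordered pairs $i\ne i'$ and exponents $p\in\{0,1,2\}$, we require, over the integers,
$$\sum_{a\in[q]}m_{i,j,a}=1,\tag{4}$$
$$\sum_{u\in R_{ii'}}C_j(u[i])^p\,u+h\sum_{a\in[q]}(q^p-a^p)\,m_{i,j,a}=hq^p.\tag{5}$$
These equations form $d=k+3k(k-1)$ rows. The counting equation has $W=kL+h\binom k2\le q^6$, and we can take $U=q^6$. Since each $R_{ii'}$ contains at least $h$ voters, no right-hand side exceeds the sum of its coefficients. Apply Lemmas 8 and 6.

We have $q\le\beta\le72q^{12}$ and $N^2\le q^L\le N^2q^2$. The result is therefore a subcubic forest with $\tilde c=O(\log k)$ and $N\le n\le N^{O(1)}$, where the exponent is absolute.

*Completeness.* Given a clique $v_1,\dots,v_k$, set to 1 exactly the selectors $m_{i,j,C_j(v_i)}$ and all voters of the clique edges. This solves the system, so $\mathrm{OPT}=B$.

*Soundness.* Suppose $\mathrm{OPT}\le B+L/10$. Then the defect is some $s\le L/10$, and Lemma 8 provides sets $X$ and $Y$. Call a position *good* if all its equations satisfy (3) and none of its selectors lies in $X$. At least $L-5s\ge L/2$ positions are good.

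Let $j$ be good. For each $i$, applying (3) to (4) shows that $Y$ contains exactly one selector $m_{i,j,a}$. Denote its symbol by $a_{i,j}$.

Fix $i\ne i'$, and write $Y'=Y\cap R_{ii'}$ and $a=a_{i,j}$. Applying (3) to (5) gives
$$ha^p-sq^p\ \le\ \sum_{u\in Y'}C_j(u[i])^p\ \le\ ha^p\qquad(p=0,1,2).$$
In particular $|Y'|\ge h-s$, and
$$\sum_{u\in Y'}\big(C_j(u[i])-a\big)^2\le ha^2-2a(ha-sq)+ha^2\le2sq^2.$$
So at most $2sq^2$ voters in $Y'$ have $C_j(u[i])\ne a_{i,j}$. The same holds for $i'$. Over all good positions and both ends, this excludes at most $4sq^2L\le0.4\,q^4<h-s$ voters.

Hence some edge between $V_i$ and $V_{i'}$ has ends whose codewords agree with $(a_{i,j})_j$ and $(a_{i',j})_j$, respectively, in every good position. Since at least $L/2$ positions are good, each class contains at most one vertex with this property. These $k$ vertices form a clique.

Finally, $L/10=\Omega(\log n/\log\log n)$. ∎

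### 7.4 Paths, Planar Graphs and Subcubic Graphs

On paths, a simpler encoding shows that the error in Theorem 2 must be exponential in $\tilde c$.

**Lemma 9.** *For every fixed $\varepsilon\in(0,1)$, distinguishing $\mathrm{OPT}\le B$ from $\mathrm{OPT}>B+2^{(1-\varepsilon)\tilde c}$ on linear forests is W[1]-hard w.r.t. $\tilde c$.*

*Proof.* Use (4) and (5) with $L=h=1$ and $q=N$, where $C_0$ numbers the vertices. By the arguments above with $s=0$, these $O(k^2)$ equations $\sum_uA_r(u)\,u=b_r$ have a 0/1 solution exactly when the clique exists.

Represent each unknown $u$ by a path whose two endpoints have the tag *end*. Between them, place $A_r(u)$ consecutive pairs of nodes for each $r$. The first node of such a pair has the tag $r$, and the second has the tag *inner*. The census prescribes the following in-degrees.

- Half of the end nodes have in-degree 1, and the others 0.
- Exactly $b_r$ nodes with tag $r$ have in-degree 2, and the others 0.
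- Exactly $\sum_rb_r$ inner nodes have in-degree 0, and the others 2.

Defect zero forces sources and sinks to alternate along each path. In such an orientation, exactly one endpoint and one node of each pair are sinks, and the row-tagged nodes of a path are either all sinks or all sources. Thus the defect is zero exactly when the system is solvable.

Take $R$ copies with disjoint sets of tags. The defect is then zero or at least $R$, and Lemma 6 gives $2^{\tilde c}=O(Rk^2)$. A suitable $R=k^{O(1/\varepsilon)}$ exceeds $2^{(1-\varepsilon)\tilde c}$. ∎

For the last two regimes we start from a PCP. In the planar case we planarize it, following Marx [25].

**Lemma 10.** *Unless P = NP, the subcubic graphs do not admit error $o(n)$, and the planar subcubic graphs do not admit error $n^{1-\varepsilon}$ for any $\varepsilon>0$.*

*Proof.* By the PCP theorem [15] and [26], there are constants $\Delta\ge4$ and $\varepsilon_0>0$ for which the following is NP-hard. Given a 3-CNF formula with $N$ clauses, in which each variable occurs at most $\Delta$ times, decide whether it is satisfiable or every assignment violates at least $\varepsilon_0N$ clauses.

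Let $H$ be the incidence graph of the formula. For the planar case, draw it with straight edges in general position and turn each of the $O(N^2)$ crossings into a node. Under an orientation, we call a node *legal* as follows.

- A variable is legal if, for one of its truth values, exactly the edges of its true literals point away from it.
- A clause is legal if it has an incoming edge.
- A crossing is legal if both drawn edges keep their direction through it.

A satisfying assignment makes all nodes legal. Conversely, given an orientation, read truth values off the legal variables and set the others arbitrarily. A clause is satisfied if it, its variables and the crossings on its edges are all legal. An illegal node affects at most $\Delta$ clauses. So in the negative case, every orientation has at least $\varepsilon_0N/\Delta$ illegal nodes.

Label the edges by a proper edge coloring with $2\Delta$ colors. Tag each node with the family of incoming label sets that make it legal. Legality is now a property of the signature, and the number of signatures is constant. We can thus enumerate in polynomial time all censuses that consist of legal signatures.

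For each of them, take $R$ copies of $H$ and of the census, and apply Lemma 6. The fairlet size is constant. If the formula is satisfiable, some resulting instance has $\mathrm{OPT}=B$. Otherwise all of them have $\mathrm{OPT}\ge B+\varepsilon_0RN/\Delta$.

Without crossings, $R=1$ gives $n=O(N)$ and a gap of $\Omega(n)$. In the planar case, $R\le n=O(RN^2)$, so $R=N^{\lceil2/\varepsilon\rceil}$ gives a gap of $\Omega(n/N)=\Omega(n^{1-\varepsilon/2})$. ∎

## 8 Classification via Topological Minors

*Proof of Theorem 4.* The first row is [9, Theorem 4], which states that FCC is in FPT w.r.t. treedepth plus $\tilde c$. The next three upper bounds are Theorem 2, Theorem 1 and Lemma 5. For the last row, $\mathcal G$ excludes a topological minor, so $|E(G)|=O(n)$. The optimal gain is at most $2|E(G)|$, while any partition into fair clusters of size $\tilde c$ has nonnegative gain.

For the lower bounds, recall that a subcubic minor of a graph is also a topological minor of it.

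- If $\mathcal G$ has unbounded treedepth, it contains arbitrarily long paths and hence all linear forests. Lemma 9 applies.
- If $\mathcal G$ has unbounded pathwidth, every forest is a minor of one of its members [27]. So $\mathcal G$ contains all subcubic forests. In the proof of Theorem 3, we may pad $N$, and hence $n$, beyond any computable function of $k$ without changing $\tilde c$. The gap then exceeds $g(\tilde c)(\log n)^{1-\varepsilon}$.
- If $\mathcal G$ has unbounded treewidth, every planar graph is a minor of one of its members [28]. So $\mathcal G$ contains all planar subcubic graphs.
- If $\mathcal G$ excludes no minor, it contains all subcubic graphs.

The last two cases follow from Lemma 10, since FPT ≠ W[1] implies P ≠ NP. ∎

## 9 Concluding Remarks

In fixed-parameter time, bounded treedepth allows exact fair clustering, bounded pathwidth allows constant error, and bounded treewidth allows logarithmic error. Among classes closed under topological minors, each of these conditions is also necessary unless FPT = W[1].

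Two quantitative gaps remain. On planar graphs, our bounds are $n^{1-\varepsilon}$ and $n/\log n$. On forests, they are $\log n/\log\log n$ and $\log n$; the reduction loses the factor $\log\log n$ because each digit must hold the votes of polylogarithmically many unknowns. Do graphs of bounded treewidth admit error $\log n/\log\log n$?
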